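\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ese}{Example}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\ta}{\tilde a}
\newcommand{\tc}{\tilde c}
\newcommand{\p}[1]{\mathit{#1}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Eval}{\mathsf{Eval}}

\title{Hiding Updates under Negation in U-Datalog:\\
A Strict Hierarchy on Unordered Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stratified U-Datalog, the updates generated under a negation are checked
for consistency but never executed. Negation can therefore hide updates. In
this paper, we show that this use of negation cannot be traded for ordinary
strata, sequencing, iteration or the handling of aborts. For every $d$, we give
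a query with $d$ nested hiding negations that no procedure built from finitely
many constant-free transactions can compute with fewer on unordered databases.
We also give a transaction whose repetition stabilizes within $n$ rounds on $n$
constants, and we prove that every such procedure simulating this loop must
commit, in the worst case, $\Omega(n)$ transactions containing a hiding
negation. No complexity assumption is used. On ordered databases, one level of
hiding negation suffices for every query of the language.
\end{abstract}

\section{Introduction}

A deductive language with updates has to specify when the updates requested by
a derivation take effect. They may be applied during the evaluation, or
collected and applied at its end; see \cite{AV,BK,MBM} for several proposals.
U-Datalog \cite{MBM} follows the second approach. A derivation that inserts and
deletes the same fact is discarded. The updates of all remaining derivations
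are executed together, unless two of them conflict, in which case the
transaction aborts. Transactions can then be combined by control constructs.

Bertino, Catania and Gori \cite{BCG} added stratified negation to U-Datalog in
order to increase its expressive power. In the resulting language,
U-Datalog$^\neg$, a literal $\neg B$ holds when $B$ has no consistent
derivation, and it contributes no update. If $B$ involves no updates, this is
ordinary negation, which a sequence of transactions can already simulate: one
transaction fills a scratch relation, and the next deletes the tuples
satisfying $B$. If $B$ does involve updates, this simulation would execute
them, and may abort. We say in this case that the negation is \emph{hiding}.

In this paper, we ask how many hiding negations are needed when all the other
operations are free. We consider \emph{procedures}, which run constant-free
transactions from a finite set under an arbitrary control, and we prove the
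following.
\begin{enumerate}
\item For every $d\ge1$, some query with $d$ nested hiding negations cannot be
computed by any procedure that spends fewer than $d$ of them in each run.
Hence their nesting depth gives a strict hierarchy inside U-Datalog$^\neg$.
\item There is a transaction with one hiding negation whose repetition
stabilizes within $n$ rounds on $n$ constants. Every procedure with the same
result must commit, in the worst case, $\Omega(n)$ transactions containing a
hiding negation.
\end{enumerate}
The separating programs have six variables per rule and only unary updates,
whereas the competing procedures may use any arity. Both results concern
unordered databases. With an order, the hierarchy collapses to depth one, as we
deduce from known results.

Several related hierarchies are known. Kolaitis \cite{Kol} proved that the
strata of Datalog with negation form a strict hierarchy, using game trees
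in the tradition of \cite{CH}. Quantitative bounds on quantifier alternation
appear in \cite{BKV}. Haigora and Luosto \cite{HL} showed that embedding-closed
quantifiers cannot in general reduce the quantifier rank of first-order
sentences. The queries used in these works need no hiding negation at all.
Closer to our setting, Stewart \cite{Ste} separated the first three levels of a
hierarchy of program schemes with write-once arrays. Dawar and Richerby
\cite{DR} and Lichter \cite{Lic} showed that nested symmetric choice operators
are stronger than a single one over fixpoint logics, the latter by applying the
construction of Cai, F\"urer and Immerman \cite{CFI} twice.

Our problem differs from these in two respects. First, the free operations go
beyond fixpoint logic. A negation-free transaction can decide an NP-complete
problem and report the outcome by aborting, and it can store the updates it has
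guessed when it commits. Second, a linear bound requires every level of the
construction to have constant size, which excludes trees. We use circuits of
constant width, in which the parity gadgets of \cite{CFI} alternate with
randomly wired conjunctions and disjunctions. From \cite{CFI} we also take the
idea of moving a defect along a path. The random choices provide extension
properties in the sense of Fagin \cite{Fag}. Our treatment of commits uses the
invariance of a uniquely determined relation under automorphisms, as is done in
the study of implicit definability \cite{DHK}.

Section~\ref{sec:lang} recalls the language and defines hiding depth.
Section~\ref{sec:main} proves the bounds, and Section~\ref{sec:concl} discusses
their scope. Only the basic notions of stratified Datalog are assumed.

\section{U-Datalog with negation}\label{sec:lang}

\subsection{Syntax}

Predicates are extensional or intensional. A \emph{state}, or database, is a
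finite set of extensional facts. A rule has the form
\[ H\leftarrow \tilde b,\ \tilde u,\ L_1,\dots,L_t, \]
where $H$ is an intensional atom, $\tilde b$ is a list of equalities, the $L_i$
are literals, and $\tilde u$ is a list of \emph{update atoms}. These are
insertions $+q(\tilde X)$ and deletions $-q(\tilde X)$, with $q$ extensional.
Programs are stratified in the usual sense. A \emph{transaction} is a program
with a distinguished intensional predicate, its \emph{goal}. A compound goal is
represented by one more rule.

All transactions in this paper are constant-free.\footnote{Finitely many
constants that do not occur in the initial database can be absorbed into the
predicate names, without increasing the hiding depth defined below. What we
exclude is a host program that selects an element of the database and writes it
into the next transaction.} A program has \emph{width} at most $k$ if each rule
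has at most $k$ variables, each predicate has arity at most $k$, and at most
$k$ predicates occur in update atoms. The width does not limit the number of
rules, intensional predicates or strata.

\begin{defi}
An intensional predicate \emph{carries updates} if one of its rules contains an
update atom or, inductively, a positive literal whose predicate carries
updates. A negative literal is \emph{hiding} if its predicate carries updates.
Let $h$ be the least map from predicates to natural numbers such that, for each
literal with predicate $q$ in the body of a rule for $p$, we have
$h(p)\ge h(q)$, and $h(p)>h(q)$ if the literal is hiding. The \emph{hiding
depth} of a transaction is the value of $h$ at its goal. \hfill$\Box$
\end{defi}

\subsection{Semantics}

We use the ground form of the semantics of \cite{BCG}. Variables range over a
finite universe containing the constants of the initial state. For the
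admissible goals of \cite{BCG}, the choice of this universe is immaterial. Our
separating programs are range restricted, and our lower bounds need no safety
assumption.

\subsubsection{Marking phase}

We proceed stratum by stratum. A \emph{derivation} is a finite tree of ground
rule instances. Each node has one child for each positive intensional atom in
its body, and that atom is the head of the child. All equalities, positive
extensional atoms and negative literals in the tree must be true. A derivation
is a \emph{solution} if its update atoms do not both insert and delete the same
fact. An intensional atom is true if it is the head of the root of a solution,
and $\neg B$ is true if $B$ is not. The \emph{answers} of a transaction are the
tuples of which its goal is true.

\subsubsection{Update phase}

The update atoms of all solutions for the goal are collected. If some fact is
both inserted and deleted, the transaction \emph{aborts} and the state does not
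change. Otherwise it \emph{commits} and all the updates are applied. We speak
of the answers of the marking phase in both cases, which only strengthens the
lower bounds.

\begin{ese}
Consider the rules
\[ p\leftarrow +s\qquad p\leftarrow -s\qquad q\leftarrow\neg p\qquad
r\leftarrow\neg q. \]
Both $p$ and $r$ are true. The goal $p$ aborts, since its two solutions
conflict. The goal $r$ commits and changes nothing. The literal $\neg p$ is
hiding and $\neg q$ is not, so $h(r)=1$. \hfill$\Diamond$
\end{ese}

\begin{defi}
A \emph{run} is a sequence of transactions $T_1,\dots,T_r$, each evaluated in
the state left by the previous one. Its answers are those of $T_r$. Its
\emph{cost} is the hiding depth of $T_r$ plus the hiding depths of those among
$T_1,\dots,T_{r-1}$ that commit. A \emph{procedure} consists of a finite set of
transactions and an arbitrary function assigning to each initial state a run
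over this set. \hfill$\Box$
\end{defi}

Procedures thus include all terminating combinations of sequences,
conditionals, loops and abort handlers.

\section{Counting hiding negations}\label{sec:main}

Our databases describe layered circuits, and one hiding negation evaluates one
layer. To show that nothing does better, we define a class of \emph{$j$-blind}
relations, which express what can be known after $j$ hiding negations. We then
prove that ordinary strata and committed updates stay within this class,
whereas a hiding negation increases $j$ by at most one.

\subsection{Parity circuits}

Let $(V,E)$ be the $\ell\times\ell$ toroidal grid, with $\ell\ge3$. Fix an
ordering of $V$ and of $E$, and call one endpoint of each edge its \emph{tail}.
For $x\in\F^E$, let $\partial x(v)$ be the sum of $x$ over the four edges at
$v$. We identify vectors in $\F^V$ with subsets of $V$. Since the grid is
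connected, the sets $\partial x$ are exactly the subsets of even size.

A \emph{gate} is a single element. A \emph{system} consists of an element $C$,
which names it, of the \emph{sides} $(C,v,b)$, and of the \emph{bits}
$(C,e,b)$, for $v\in V$, $e\in E$ and $b\in\F$. Gates and systems are the two
kinds of \emph{blocks}. An element is determined by its block and by its
\emph{position} in
\[ \Lambda=\{*\}\cup(V\times\F)\cup(E\times\F), \]
where gates and names of systems have position $*$.

\begin{defi}
A \emph{circuit} of height $d$ consists of finitely many gates with levels in
$\{0,\dots,d\}$, finitely many systems with levels in $\{1,\dots,d\}$, a truth
value for each gate and each side, and a set of \emph{wires}. A wire runs from
a gate of level $i-1$ to a side of a system of level $i$, or from a system of
level $i$ to a gate of level $i$. A system $C$ is \emph{true} if, for some
$x\in\F^E$, all the sides $(C,v,\partial x(v))$ are true. We require:
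\begin{itemize}
\item[(C1)] Each system is \emph{loose} (all its sides are true) or
\emph{tight} (exactly one of its two sides at each vertex is true).
\item[(C2)] A gate is wired to at most one side of each system.
\item[(C3)] No wire runs from a true gate to a false side.
\item[(C4)] No wire runs from a false system to a true gate.
\end{itemize}
The circuit is \emph{exact} if each true side has a wire from a true gate, each
gate of positive level has an incoming wire, and each false gate of positive
level has a wire from a false system. \hfill$\Box$
\end{defi}

A loose system is true. A tight system is true if and only if an even number of
the sides $(C,v,1)$ are true. In an exact circuit, a side is the disjunction of
its inputs, and a gate of positive level is the conjunction of its inputs.

The database $D(\Gamma)$ of a circuit $\Gamma$ has the elements of $\Gamma$ as
its universe, and contains the following relations.
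\begin{itemize}
\item $\p{in}$ and $\p{out}$ contain the wires entering sides and leaving
systems, respectively.
\item $\p{opp}$ relates each bit $(C,e,b)$ to $(C,e,b+1)$.
\item $\p{eq}$ relates $(C,v,b)$ to $(C,e_1,b_1),\dots,(C,e_4,b_4)$ whenever
$e_1<\dots<e_4$ are the edges at $v$ and $b=b_1+\dots+b_4$.
\item $\p{first}$ contains the sides at the first vertex. The relation
$\p{next}$ links each side to both sides of the same system at the next vertex,
and $\p{last}$ links the sides at the last vertex to their system.
\item $\p{val}$ contains the true gates of level $0$.
\end{itemize}
All other extensional predicates are empty.

\begin{ese}\label{ex:step}
The transaction $\Step$ has goal $\p{step}$ and the following rules.
\begin{align*}
\p{pick}(X)&\leftarrow +\p{sel}(X),\ -\p{sel}(Y),\ \p{opp}(X,Y)\\
\p{ok}(S)&\leftarrow \p{val}(G),\ \p{in}(G,S),\ \p{eq}(S,X_1,X_2,X_3,X_4),\\
&\qquad \p{pick}(X_1),\ \p{pick}(X_2),\ \p{pick}(X_3),\ \p{pick}(X_4)\\
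\p{scan}(S)&\leftarrow \p{first}(S),\ \p{ok}(S)\\
\p{scan}(S')&\leftarrow \p{scan}(S),\ \p{next}(S,S'),\ \p{ok}(S')\\
\p{solv}(C)&\leftarrow \p{scan}(S),\ \p{last}(S,C)\\
\p{bad}(G)&\leftarrow \p{out}(C,G),\ \neg\p{solv}(C)\\
\p{step}(G)&\leftarrow +\p{val}(G),\ \p{out}(C,G),\ \neg\p{bad}(G)
\end{align*}
The only hiding literal is $\neg\p{solv}(C)$. The goal generates only
insertions into $\p{val}$. Hence $\Step$ always commits and, when it is
repeated on a universe of $n$ constants, at most $n$ rounds change the state.

The transaction $\Eval_d$ consists of $d$ copies of these rules, with
subscripts $1,\dots,d$ on the intensional predicates and with $+\p{val}(G)$
removed. In copy $i>1$, the atom $\p{val}(G)$ is replaced by
$\p{step}_{i-1}(G)$. The goal is $\p{step}_d$, which carries no updates. This
transaction has width $6$ and hiding depth $d$. \hfill$\Diamond$
\end{ese}

\begin{theorem}\label{th:upper}
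Let $\Gamma$ be an exact circuit of height $d\ge1$. The answers of $\Eval_d$ on
$D(\Gamma)$ are the true gates of level $d$. After $d$ or more executions of
$\Step$ from $D(\Gamma)$, the relation $\p{val}$ consists of all the true
gates.
\end{theorem}

\begin{proof}
Suppose that $\p{val}$ consists of the true gates with level in a set $I$. By
(C3) and exactness, the sides wired from these gates are the true sides with
level in $I+1$. A derivation of $\p{solv}(C)$ selects one such side $(C,v,b_v)$
for each $v$, and values with sum $b_v$ for the four edges at $v$. It is a
solution if and only if the two values selected for each edge agree. Thus
$\p{solv}$ holds exactly of the true systems with level in $I+1$. By (C4) and
exactness, $\p{step}$ holds exactly of the true gates with level in $I+1$. Both
claims follow by induction on $i$, taking $I=\{i-1\}$ for copy $i$ of $\Eval_d$
and $I=\{0,\dots,i-1\}$ for the $i$-th execution of $\Step$.
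\end{proof}

\subsection{Generic circuits}

From now on, fix $k\ge6$ and $\ell=k+1$. We construct circuits in which every
small configuration of blocks can be extended in every permitted way. The
blocks also receive colors. These are not stored in the database; they will be
used to keep insertions apart from deletions.

Let $\mathcal U$ contain $k$ predicates of each arity $1,\dots,k$. A
\emph{pattern} on a set $I$ is a set of $\mathcal U$-atoms with arguments in
$I\times\Lambda$. Given patterns $\Theta$ on $I$ and $\Sigma$ on $M$, and
$J\subseteq I$, an injection $\chi:J\to M$ \emph{respects} $\Theta$ and
$\Sigma$ if each atom with arguments in $J\times\Lambda$ belongs to $\Theta$
exactly when its image under $\chi$ belongs to $\Sigma$.

\begin{lemma}\label{lem:colors}
There are a finite set $M$ of colors and a pattern $\Sigma$ on $M$ such that,
for every pattern $\Theta$, every injection that respects $\Theta$ and $\Sigma$
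and is defined on fewer than $k$ points extends to any further point, still
respecting $\Theta$ and $\Sigma$.
\end{lemma}

\begin{proof}
This is the argument of \cite{Fag}. Put each atom into $\Sigma$ independently
with probability $1/2$. An extension problem specifies fewer than $k$ colors,
and the truth values of the atoms that involve a new color and otherwise only
these colors. There are $O(|M|^k)$ such problems. For each of them, distinct
candidates for the new color succeed independently, with probability bounded
below by a positive constant. For large $M$, a union bound shows that with
positive probability every problem has a solution.
\end{proof}

Every set of blocks of a circuit induces a circuit. An \emph{embedding} of
circuits is an injection of blocks that preserves kinds and levels and,
when applied to elements without changing positions, preserves truth values
and the presence and absence of wires.

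\begin{lemma}\label{lem:generic}
There is $w$, depending only on $k$, such that for every $d\ge1$ there is a
circuit $\Gamma$ of height $d$, with at most $w$ blocks per level and with
blocks colored from $M$, having the following property. Let $\Delta$ be a
circuit of height $d$ with at most $k$ blocks, let $\beta$ be one of them, and
let $\kappa\in M$. Then every embedding of $\Delta-\beta$ into $\Gamma$ has
more than $k$ extensions to $\Delta$ that send $\beta$ to a block of color
$\kappa$.

Moreover, $\Gamma$ is exact and has true and false gates at every level.
\end{lemma}

\begin{proof}
The \emph{type} of a block consists of its kind, its color, and its truth value
or the truth values of its sides, subject to (C1). Take a set $\mathcal G$ of
gates and a set $\mathcal S$ of systems, with $m$ blocks of each type. Fill two
tables indexed by $\mathcal G\times\mathcal S$. The entry for $(\gamma,C)$ in
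the first table names a side of $C$ to which $\gamma$ is wired, or no side. The
entry in the second table says whether $C$ is wired to $\gamma$. All entries
are chosen independently and uniformly among those permitted by (C3) and (C4).

Let $\Gamma$ have a copy of $\mathcal G$ at each level $0,\dots,d$ and a copy
of $\mathcal S$ at each level $1,\dots,d$. Use the same two tables to draw the
wires at all levels.

An extension problem specifies a type, and permitted contents for fewer than
$k$ table entries of a candidate of that type. There are $O(m^k)$ such
specifications, independently of $d$. The $m$ candidates depend on disjoint
sets of entries, and each succeeds with probability at least
$(2\ell^2+1)^{-k}$. The probability that fewer than $2k$ succeed is therefore
exponentially small in $m$. For large $m$, there are tables for which every
specification is met by at least $2k$ candidates. Fewer than $k$ of these are
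in the image of the given embedding, so more than $k$ remain.

The last claim follows by applying the property to circuits with one or two
blocks.
\end{proof}

In the next three subsections, $\Gamma$ is the circuit given by
Lemma~\ref{lem:generic}.

\subsection{Blind relations}

After $j$ hiding negations, a run can know the values of the gates up to level
$j$ and of the sides up to level $j+1$. It should not know the parities of the
systems of level $j+1$. The following maps preserve the former and may change
the latter.

\begin{defi}
A \emph{matching} $f$ is an injection from a set of blocks of one circuit to
the blocks of another, preserving kinds and levels, together with vectors
$x_C\in\F^E$ and $y_C\in\F^V$ for each system $C$ in its domain. It acts on
bits and sides by
\[ (C,e,b)\mapsto(fC,e,b+x_C(e)),\qquad (C,v,b)\mapsto(fC,v,b+y_C(v)), \]
and it must preserve the presence and absence of wires. Its \emph{defect} at
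$C$ is the set of vertices $y_C+\partial x_C$.

It is a \emph{$j$-matching} if it preserves the values of gates of level at
most $j$ and of sides of level at most $j+1$, and its defect is empty at all
systems of level different from $j+1$. \hfill$\Box$
\end{defi}

If a matching preserves the values of the sides of $C$ and has empty defect at
$C$, then it preserves the value of $C$.

All tuples below have length at most $k$. Let $B(\ta)$ be the set of blocks
containing entries of $\ta$. The tuple $\ta$ \emph{marks} a vertex $v$ in a
system $C$ if one of its entries is a side of $C$ at $v$, a gate wired to such
a side, or a bit of $C$ whose edge has tail $v$. By (C2), at most $k$ vertices
are marked in each system. A row of the grid is \emph{free} for $\ta$ in $C$ if
it contains no marked vertex. Since $\ell>k$, there is always a free row.

\begin{defi}
A matching is \emph{safe} for $\ta$ if it is defined on $B(\ta)$ and, at each
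system in $B(\ta)$, its defect lies in rows that are free for $\ta$. A relation
$R$ on $\Gamma$, of arity at most $k$, is \emph{$j$-blind} if
\[ \ta\in R\iff f\ta\in R \]
for every $j$-matching $f$ from $\Gamma$ to $\Gamma$ that is safe for $\ta$. A
state is $j$-blind if all its relations are. \hfill$\Box$
\end{defi}

A matching that is safe for $\ta$ is safe for every tuple made of entries of
$\ta$, and its inverse is safe for $f\ta$. To prove blindness, it is therefore
enough to prove the forward implication. Boolean combinations of $j$-blind
relations are $j$-blind.

\begin{lemma}\label{lem:blind}
\begin{itemize}
\item[(i)] The state $D(\Gamma)$ is $0$-blind.
\item[(ii)] Let $f$ be a $(j+1)$-matching that is safe for $\ta$. There is a
$j$-matching $f'$ on $B(\ta)$ with $f'\ta=f\ta$ that has empty defects and
preserves the values of gates of level $j+1$. In particular, every $j$-blind
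relation is $(j+1)$-blind.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Every matching preserves $\p{in}$, $\p{out}$, $\p{opp}$, $\p{first}$,
$\p{next}$ and $\p{last}$, and every $0$-matching preserves $\p{val}$. A tuple
of $\p{eq}$ marks the vertex $v$ of its side. Safety then gives
$y_C(v)=\partial x_C(v)$, so its image is in $\p{eq}$.

(ii) Restrict $f$ to $B(\ta)$ and replace each $y_C$ by $\partial x_C$. This
changes the map only on sides of level $j+2$ at unmarked vertices. These sides
are not entries of $\ta$. Neither side at such a vertex is wired from a gate in
$B(\ta)$, and the same holds for their images under $f$. Hence wires are still
preserved, and all the other requirements are inherited from $f$.
\end{proof}

We also need the following property of the grid.

\begin{lemma}\label{lem:grid}
Let $W\subseteq V$ have at most $k$ elements, and let $\delta\subseteq V$ have
even size and lie in rows disjoint from $W$. Then $\delta=\partial u$ for some
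$u\in\F^E$ that vanishes on all edges incident with $W$.
\end{lemma}

\begin{proof}
Some column avoids $W$. Together with the rows that avoid $W$, it forms a
connected subgraph. Pair up the vertices of $\delta$, join each pair by a path
in this subgraph, and let $u$ be the sum of the paths.
\end{proof}

\subsection{Transferring solutions}

Consistency of updates is a condition on a whole derivation, which may visit
arbitrarily many elements. A matching controls only a few elements at a time.
The next lemma gives two cases in which a solution can nevertheless be
transferred along a matching. Case (a) will apply to hidden updates, and case
(b) to committed ones.

\begin{lemma}\label{lem:transfer}
Let $A$ be a $j$-blind state on $\Gamma$, and let $\tau$ be a solution in $A$
of a program of width at most $k$ that negates only extensional predicates. Let
$\ta$ be a tuple of elements occurring at a node $\nu_0$ of $\tau$. Let $f$ be
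a $j$-matching from $B(\ta)$ into $\Gamma$ that is safe for $\ta$. Assume one
of the following:
\begin{itemize}
\item[(a)] $f$ has empty defects and sends no false gate of level $j+1$ to a
true gate;
\item[(b)] no automorphism of $A$ sends a fact inserted by $\tau$ to a fact
deleted by $\tau$.
\end{itemize}
Then there is a solution in $A$, with the same tree and rules as $\tau$, in
which $\ta$ is replaced by $f\ta$ at $\nu_0$.
\end{lemma}

\begin{proof}
For each node $\nu$, let $\tc_\nu$ list the values of the variables of its
rule. We first extend $f$ to all of $\Gamma$, with values in an auxiliary
circuit $\Gamma^*$. We then move the defects away from each $\tc_\nu$. Finally,
we map the rule instances back into $\Gamma$.

\medskip\noindent\emph{Step 1: extending the matching.}
Call a system \emph{exceptional} if it has level $j+1$, is false, is not in
$B(\ta)$, and is wired to a gate $\gamma\in B(\ta)$ such that $f\gamma$ is
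true. Define a permutation $F$ of the elements that fixes every block as a set.
On the systems in $B(\ta)$ it uses the vectors $x_C,y_C$ of $f$. On exceptional
systems it uses $x_C=0$ and $y_C=\{v_0\}$, for a fixed vertex $v_0$. Elsewhere
it is the identity.

Let $\Gamma^*$ have the blocks of $\Gamma$, and as wires the images under $F$
of the wires of $\Gamma$. For a gate or side $s$, define the value of $Fs$ in
$\Gamma^*$ as follows.
\begin{itemize}
\item If the block of $s$ is in $B(\ta)$, it is the value of $fs$ in $\Gamma$.
\item Otherwise, if $s$ is a gate of level at most $j$ or a side of level at
most $j+1$, it is the value of $s$ in $\Gamma$.
\item All remaining gates are false, and all remaining sides are true.
\end{itemize}
Conditions (C1) and (C2) clearly hold in $\Gamma^*$. The block map
$\beta\mapsto f\beta$ is an embedding $\varphi_0$ of the part of $\Gamma^*$ on
$B(\ta)$ into $\Gamma$, and $\varphi_0F=f$ on these blocks. Hence (C3) and (C4)
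hold for wires with both ends in $B(\ta)$. Consider a wire with an end outside
$B(\ta)$.

Suppose that it enters a side of level $i$. If $i\le j+1$, then $F$ preserves
the values of both ends. If $i\ge j+2$, then the gate is false or the side is
true. Thus (C3) holds.

Suppose that it runs from a system $C$ to a gate $\gamma$ of level $i$. If
$i\le j$, then $F$ preserves the values of both, since its defect at $C$ is
empty. Let $i>j$, and let $\gamma$ be true in $\Gamma^*$. Then
$\gamma\in B(\ta)$, the gate $f\gamma$ is true, and $C\notin B(\ta)$. If
$i\ge j+2$, then $C$ is loose in $\Gamma^*$. If $i=j+1$, then either $C$ is
true in $\Gamma$ and unchanged, or it is exceptional, and exchanging its two
sides at $v_0$ has made it true. Thus (C4) holds.

Therefore $\Gamma^*$ is a circuit, and $F$ is a $j$-matching from all of
$\Gamma$ onto $\Gamma^*$ that is safe for $\ta$. In case (a), condition (C4) in
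$\Gamma$ excludes exceptional systems, so all defects of $F$ are empty.

\medskip\noindent\emph{Step 2: moving the defects.}
A \emph{twist} $z$ assigns a vector $z_C\in\F^E$ to each system $C$ of level
$j+1$. It sends $(C,e,b)$ to $(C,e,b+z_C(e))$ and fixes all other elements. A
twist changes neither the blocks of a tuple nor the vertices it marks. The
composition $Fz$ is a $j$-matching, whose defect at such a system $C$ is that
of $F$ plus $\partial z_C$. We choose a twist $z_\nu$ for each node so that:
\begin{itemize}
\item[(1)] $Fz_\nu$ is safe for $\tc_\nu$, and $z_{\nu_0}\ta=\ta$;
\item[(2)] for adjacent nodes $\nu$ and $\mu$, the twists $z_\nu$ and $z_\mu$
agree on the common entries of $\tc_\nu$ and $\tc_\mu$;
\item[(3)] if $+q(\tc)$ occurs at a node $\nu$ and $-q(\tc')$ at a node $\mu$,
then $Fz_\nu\tc\ne Fz_\mu\tc'$.
\end{itemize}
In case (a), take all twists to be zero. Then (3) holds because $F$ is
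injective and $\tau$ is a solution.

Consider case (b). Suppose that $Fz$ is safe for $\tc$, and that $\tc^+$
contains all entries of $\tc$. We claim that some twist $z'$ agrees with $z$ on
$\tc$ and makes $Fz'$ safe for $\tc^+$. Let $C\in B(\tc^+)$ be a system of
level $j+1$, and let $\delta$ be the defect of $Fz$ at $C$. Choose a vertex $v$
in a row that is free for $\tc^+$, and let $\delta'$ be whichever of $\delta$
and $\delta+\{v\}$ has even size. Let $W$ be the set of vertices marked by
$\tc$ in $C$ if $C\in B(\tc)$, and let $W$ be empty otherwise.
Lemma~\ref{lem:grid} gives $u$ with $\partial u=\delta'$ that vanishes at $W$.
Put $z'_C=z_C+u$. The new defect is contained in $\{v\}$, and no entry of $\tc$
is affected. Doing this for each such $C$ proves the claim.

Apply the claim to the zero twist, with $\tc=\ta$ and $\tc^+=\tc_{\nu_0}$. Then
apply it along each edge of the tree, moving away from $\nu_0$, with $\tc$
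listing the common entries. This gives (1) and (2).

Suppose that (3) fails. Then $\tc'=z\tc$ for $z=z_\nu+z_\mu$, so $\tc$ and
$\tc'$ have the same blocks and mark the same vertices. Let $C\in B(\tc)$ be a
system of level $j+1$. The even set $\partial z_C$ is the sum of the defects of
$Fz_\nu$ and $Fz_\mu$ at $C$. By (1), it lies in rows that are free for $\tc$.
Lemma~\ref{lem:grid} gives $u_C$ with $\partial u_C=\partial z_C$ that vanishes
on the edges at marked vertices. Put $\sigma_C=z_C+u_C$ for these systems, and
$\sigma_C=0$ for the others. Then $\sigma\tc=\tc'$, and $\partial\sigma_C=0$
for all $C$. So $\sigma$ is a $j$-matching of $\Gamma$ onto itself that is safe
for every tuple. Since $A$ is $j$-blind, $\sigma$ is an automorphism of $A$. It
sends the inserted fact $q(\tc)$ to the deleted fact $q(\tc')$, contrary to
(b).

\medskip\noindent\emph{Step 3: returning to $\Gamma$.}
Nullary update atoms are not affected by our maps and are consistent in $\tau$,
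so we disregard them. Identify the other updated predicates with members of
$\mathcal U$. Then
\[ \Theta=\{\,q(Fz_\nu\tc)\ :\ +q(\tc)\text{ occurs at a node }\nu\,\} \]
is a pattern on the set of blocks of $\Gamma^*$. Call an embedding of at most
$k$ blocks of $\Gamma^*$ into $\Gamma$ \emph{good} if the map sending each
block to the color of its image is injective and respects $\Theta$ and
$\Sigma$.

By repeated use of Lemma~\ref{lem:colors}, we can recolor the at most $k$
blocks in the image of $\varphi_0$ so that $\varphi_0$ is good. We use this
coloring for the rest of the proof. Restrictions of good embeddings are good.
Moreover, a good embedding of fewer than $k$ blocks has a good extension to any
further block. Indeed, Lemma~\ref{lem:colors} provides a suitable color, and
Lemma~\ref{lem:generic} provides more than $k$ suitable blocks that originally
had this color. One of them has not been recolored.

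Extend $\varphi_0$ to a good embedding $\varphi_{\nu_0}$ of $B(\tc_{\nu_0})$.
When passing from a node $\nu$ to a neighbor $\mu$ farther from $\nu_0$,
restrict $\varphi_\nu$ to $B(\tc_\nu)\cap B(\tc_\mu)$, and extend the
restriction to a good embedding $\varphi_\mu$ of $B(\tc_\mu)$. Now apply
\[ g_\nu=\varphi_\nu Fz_\nu \]
to the rule instance at each node $\nu$.

By (2), the maps at adjacent nodes agree on the atom linking them. By (1),
$g_\nu$ is a $j$-matching from $\Gamma$ to $\Gamma$ that is safe for $\tc_\nu$.
It therefore preserves the extensional literals at $\nu$, as well as the
equalities. We obtain a derivation in $A$, and
$g_{\nu_0}\ta=\varphi_0F\ta=f\ta$.

Finally, replace every block by its color in the update atoms of the new
derivation. By goodness and the definition of $\Theta$, each inserted fact
becomes an atom in $\Sigma$. By goodness and (3), each deleted fact becomes an
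atom outside $\Sigma$. Hence the new derivation is a solution.
\end{proof}

\subsection{The lower bound}

We now apply Lemma~\ref{lem:transfer} to the marking phase and then to the
update phase. Consider a transaction of width at most $k$, a state $A$ on
$\Gamma$, and an intensional predicate $p$. Let $P_p$ consist of the rules for
$p$ and for the predicates reachable from $p$ through positive literals. In the
negative literals of $P_p$, replace each intensional predicate by a fresh
extensional one. Let $A_p$ extend $A$ by interpreting each fresh predicate as
the relation computed for the predicate it replaces. The solutions for $p$ in
$A$ are then the solutions for $p$ of the program $P_p$ in $A_p$.

\begin{lemma}\label{lem:phases}
Let $A$ be $j$-blind, and let $i=j+h(p)$.
\begin{itemize}
\item[(i)] The state $A_p$ is $i$-blind.
\item[(ii)] The relation computed for $p$ is $(i+1)$-blind. If $p$ carries no
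updates, it is $i$-blind.
\item[(iii)] If $p$ is the goal and the transaction commits, the new state is
$i$-blind.
\end{itemize}
\end{lemma}

\begin{proof}
We prove (i) and (ii) together, by induction on the stratum of $p$. An
intensional predicate $q$ replaced in $P_p$ belongs to a lower stratum. We have
$h(q)\le h(p)$, and $h(q)+1\le h(p)$ if $q$ carries updates. By (ii) for $q$
and Lemma~\ref{lem:blind}(ii), its relation is $i$-blind, and so is $A$. This
proves (i).

Let $\tau$ be a solution for $p(\ta)$, and let $f$ be an $(i+1)$-matching that
is safe for $\ta$. Lemma~\ref{lem:blind}(ii) replaces $f$ by an $i$-matching
that has the same effect on $\ta$ and satisfies condition (a).
Lemma~\ref{lem:transfer}, applied in $A_p$ at the root, gives a solution for
$p(f\ta)$. If $p$ carries no updates, then $\tau$ contains no update atom.
Condition (b) is then vacuous, so the same conclusion holds for every
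$i$-matching that is safe for $\ta$. This proves (ii).

For (iii), every solution $\tau$ for the goal satisfies condition (b) in $A_p$.
Otherwise, the image of $\tau$ under some automorphism would be a solution for
the goal inserting a fact that $\tau$ deletes, and the transaction would abort.
Now let $+q(\ta)$ occur at a node of $\tau$, and let $f$ be an $i$-matching
that is safe for $\ta$. Lemma~\ref{lem:transfer}, applied at that node, gives a
solution for the goal containing $+q(f\ta)$. Thus the set of tuples inserted
into $q$ is $i$-blind. The same holds for deletions. Each relation of the new
state is a Boolean combination of these two sets and the old relation.
\end{proof}

\begin{theorem}\label{th:lower}
For every $k$ there is $K$ such that, for every $d\ge1$, there is an exact
circuit $\Gamma$ of height $d$ with the following properties.
\begin{itemize}
\item[(i)] $D(\Gamma)$ has at most $Kd$ constants and at most $Kd$ facts, and
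$\Gamma$ has both true and false gates of level $d$.
\item[(ii)] Consider any run from $D(\Gamma)$ of constant-free transactions of
width at most $k$. If its cost is less than $d$ and some true gate of level $d$
is an answer, then every gate of level $d$ is an answer.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $k\ge6$. Take $\Gamma$ from Lemma~\ref{lem:generic}. Each level
has bounded size and each fact involves at most two consecutive levels, which
gives (i).

The initial state is $0$-blind. An aborted transaction does not change the
state. By Lemma~\ref{lem:phases}(iii), the state $A$ before the last
transaction is therefore $j$-blind, where $j$ is the total hiding depth of the
earlier transactions that commit. Let $p$ be the last goal. The cost of the run
is $i=j+h(p)<d$, and $A_p$ is $i$-blind by Lemma~\ref{lem:phases}(i).

Let $\gamma$ be a true gate of level $d$ that is an answer, and let $\gamma'$
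be any gate of level $d$. Since $d>i$, the map $\gamma\mapsto\gamma'$ is an
$i$-matching. It has no defects and its domain contains no false gate. By
Lemma~\ref{lem:transfer}(a), $\gamma'$ is an answer.
\end{proof}

\begin{corollary}\label{cor:main}
For procedures of constant-free transactions on arbitrary finite databases:
\begin{itemize}
\item[(i)] For $d\ge1$, every procedure that always has the answers of
$\Eval_d$ has a run of cost at least $d$. In particular, transactions of hiding
depth at most $d$ express strictly more queries than those of hiding depth at
most $d-1$.
\item[(ii)] Every procedure that always leaves in $\p{val}$ the same facts as
repeating $\Step$ until stabilization commits $\Omega(n)$ transactions of
positive hiding depth on some database with at most $n$ constants and $n$
facts. The constant factor depends on the procedure.
\end{itemize}
\end{corollary}

\begin{proof}
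Choose $k\ge6$ bounding the widths of the transactions of the procedure. Part
(i) follows from Theorems~\ref{th:upper} and~\ref{th:lower}. For (ii), let
$n\ge K$ and $d=\lfloor n/K\rfloor$. Append to the run from $D(\Gamma)$ the
transaction with the single rule $\p{ans}(G)\leftarrow\p{val}(G)$. By
Theorem~\ref{th:upper}, its answers are the true gates. By
Theorem~\ref{th:lower}, the committed transactions of the original run have
total hiding depth at least $d$. Each contributes at most a constant, since
they come from a finite set.
\end{proof}

Both bounds are attained by Example~\ref{ex:step}, the second up to a constant
factor.

The run in Theorem~\ref{th:lower} may be chosen after the database. This is
relevant to the compositional semantics of \cite{BCG}, which unfolds negated
intensional atoms once a finite universe has been fixed. Even a precompilation
that depends on the universe cannot lower the hiding depth of $\Eval_d$ if it
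has to produce constant-free transactions of bounded width.

\subsection{Ordered databases}

A database is \emph{ordered} if it has at least two constants and contains a
successor relation on its universe, together with its first and last elements.
We use two known results. On ordered databases, Datalog with negation on
extensional predicates expresses exactly the polynomial-time queries
\cite{Pap,Gra}. A language decidable in polynomial time with a constant number
of rounds of parallel queries to SAT is decidable in polynomial time with one
such round \cite{BH}.

\begin{theorem}
On ordered databases, every transaction has the same answers as a transaction
of hiding depth at most one whose goal carries no updates.
\end{theorem}

\begin{proof}
A derivation is a solution if and only if some set $S$ of facts contains all
its insertions and none of its deletions. Given the relations of the negated
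predicates, the truth of an atom is thus decidable in NP: guess $S$, read
update atoms as tests on $S$, and evaluate the resulting Datalog program. Hence
one round of parallel SAT queries per stratum decides whether $\ta$ is an
answer. By \cite{BH}, a single round suffices. Index its polynomially many
formulas by tuples $\tilde m$ of a fixed length.

Let $s$ be a new extensional predicate of sufficiently large arity. Whether $s$
encodes a satisfying assignment of the formula with index $\tilde m$ for $\ta$
is a polynomial-time query. Express it by a predicate $\p{sat}(\ta,\tilde m)$,
using \cite{Pap,Gra}. Replace each literal $s(\tilde X)$ by $+s(\tilde X)$ and
each literal $\neg s(\tilde X)$ by $-s(\tilde X)$. By the first observation,
$\p{sat}(\ta,\tilde m)$ now has a solution if and only if the formula is
satisfiable. Add the rule
$\p{unsat}(\tilde X,\tilde Y)\leftarrow\neg\p{sat}(\tilde X,\tilde Y)$.
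The answers are a polynomial-time query of the database and $\p{unsat}$, so a
further program without updates computes them. Only $\neg\p{sat}$ is hiding.
All rules can be made range restricted by a predicate listing the universe,
defined from the successor relation.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

We have shown that the negation of \cite{BCG} gives U-Datalog an ability that
ordinary strata and control constructs do not provide on unordered databases,
and that each further nested use of it adds expressive power. The reason is
that the updates of a committed transaction are invariant under the
automorphisms of the state, whereas hidden updates need be consistent only
within one derivation.

The lower bounds concern transactions that cannot name elements of the
database, and they do not cover extensions with counting or with the invention
of values. It remains to determine whether the hierarchy survives the addition
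of counting, and whether some transformation computable by iterating
transactions requires more than linearly many hiding negations in the number of
facts.

\end{document}
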